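\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Key observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Load Balancing with Sparse Communication\\ and No Stochastic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mendelson and Kuang showed that a load balancer can track its queues to within $y$ at a message rate of $O(1/y^2)$, provided that job sizes are i.i.d.\ exponential with a known mean. We show that the same quadratic saving is available for waiting times, with no stochastic model.

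Up to $N$ jobs are dispatched immediately to $K\le N$ FIFO servers of known speeds. Arrival times are arbitrary. Service times are arbitrary, at most one, and hidden until completion. Let $F$ bound the workload of a single server with the combined speed. For an absolute constant $C$ and any $y\ge C(\sqrt{F\log N}+\log N)$, we give a randomized protocol under which, with high probability, every job's waiting time is within $y$ of its waiting time at that pooled server. The protocol attaches a short header to each job, and the servers send $O\big((1+K^{-1}\log N)/y^2\big)$ messages per job in expectation.

For identical servers, $y\le F/C$ and $N\ge (Ky)^5$, this rate is optimal up to a constant, even if only the expected total workload must be controlled. In the same range, polling protocols need $\Theta(\log N/y^2)$ messages per job, and queue length reports suffice for this. The order $\sqrt{F\log N}$ cannot be improved by unlimited communication. Deterministic protocols, and Join-the-Shortest-Queue with exact information, can incur an error of order $F$.
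\end{abstract}

\section{Introduction}

A load balancer tries to make many servers behave like one fast server. To do so it needs feedback, and in a large system feedback is expensive. One message per departure reveals all queue lengths \citep{lu2011}. The design problem is to come close to the pooled server with far fewer messages than that.

\citet{mk} gave two answers. With no assumptions on the jobs, all queue lengths can be tracked to within $y$ using $O(1/y)$ messages per job. If job sizes are i.i.d.\ exponential with a known mean, the message rate falls to $O(1/y^2)$: the load balancer predicts departures from the mean, and a server speaks only when the prediction fails. They then showed that, for renewal-type inputs in the diffusion limit, routing to the shortest estimated queue is asymptotically optimal.

Both the quadratic saving and the performance guarantee rely on the stochastic model. If the mean job size drifts, the prediction error grows linearly in time and the saving disappears. If the mix of jobs changes quickly, even exact queue lengths are misleading (Proposition~\ref{prop:fail}). An operator who cannot vouch for a model is therefore left with the following question.
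\begin{center}
How many messages does near-pooled performance require\\ when nothing is known about the law of the input?
\end{center}

\paragraph{A Peer in Place of a Model} Under random routing, every server receives a random sample of the same stream of jobs. However irregular that stream is, its irregularity is common to all servers, and their differences are martingales. One server can therefore act as the forecast for the others. We fix a \emph{reference server} and steer every other server toward it by a small change in its routing probability. The load balancer never estimates a workload or a mean job size. It routes using one sign per server.

\paragraph{Preview of Main Contributions} There are at most $N$ jobs and $K\le N$ FIFO servers of known speeds, and no service time exceeds one. Let $F$ bound the workload of the pooled server. Below, $C$ is a large absolute constant.
\begin{enumerate}
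\item \emph{Pooling on every input.} For $y\ge C(\sqrt{F\log N}+\log N)$ we keep every workload within $y$ of the pooled workload, at all times and with high probability. Periodic queue length reports achieve this with $O(\log N/y^2)$ messages per job. If jobs carry a short header and servers decide when to speak, $O((1+K^{-1}\log N)/y^2)$ messages per job suffice. For $K\ge\log N$ this is the rate $O(1/y^2)$ of the exponential model.

\item \emph{Matching lower bounds.} For identical servers, $y\le F/C$ and $N\ge(Ky)^5$, the first rate is optimal among polling protocols and the second among all protocols. Letting servers initiate communication is thus worth a factor of order $\min\{K,\log N\}$. The lower bounds allow messages of any length and the use of silence as a signal. We also show that no amount of communication improves the order $\sqrt{F\log N}$.

\item \emph{Routing constraints.} Suppose that each job has its own set of feasible allocations, and that the input is fixed in advance. Any fractional plan whose workloads are at most $F$ can be followed to within $y$, for $y$ as in the first item, with one report per server every $\Theta(y^2/\log N)$ time units. These reports list service times, so they are infrequent but not short.
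\end{enumerate}

\paragraph{Organization} Section~\ref{sec:model} gives the model and the results, and Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:routing} and~\ref{sec:comm} describe the routing rule and two communication patterns, which are analyzed in Section~\ref{sec:upper}. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:plans} treats routing constraints.

\paragraph{Notation} We write $[K]=\{1,\dots,K\}$, $z^+=\max\{z,0\}$, $z^-=(-z)^+$ and $f(k,j]=f(j)-f(k)$. For an event $\calG$, $\E[X;\calG]$ is the expectation of $X\mathbf 1_{\calG}$. Logarithms are natural, and $|z|$ is the Euclidean norm of a vector $z$. Unless a sequence of systems is being discussed, the constants in $O$, $\Omega$ and $\Theta$ are absolute.

\section{The Model and Summary of Contributions}\label{sec:model}

\subsection{The Model}

\subsubsection{The Environment Component}
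There are $K\ge2$ non-idling FIFO servers, initially empty. Server $i$ has a known speed $\mu_i\ge1$, and $\mu=\sum_i\mu_i$. An \emph{input} is a sequence of at most $N$ jobs, where $N\ge\max\{K,4\}$ is known. Job $j$ has arrival time $a_j$, with $0\le a_1\le a_2\le\cdots$, and size $s_j\in(0,1]$. On arrival it is sent irrevocably to a server $I_j$, where it needs $s_j/\mu_{I_j}$ units of time.

When events coincide, departures and the messages they trigger come first. Arrivals are then routed in order. A statement that holds ``for all $t$'' also covers the intermediate states between simultaneous arrivals.

Let $W_i(t)$ be the time server $i$ needs to clear its queue. Let $V(t)$ be the same quantity for the \emph{pooled server}, which has speed $\mu$ and receives every job. Just before job $j$ is routed, $W_{I_j}$ is its waiting time and $V$ is its pooled waiting time. Put
\[
\overline W(t)=\frac1\mu\sum_i\mu_iW_i(t),\qquad V^*(t)=\sup_{s\le t}V(s).
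\]
Every routing rule has $\overline W\ge V$ \citep[Theorem~7.6]{mk}. Let $\calI(N,F)$ be the set of inputs with at most $N$ jobs and $\sup_tV(t)\le F$.

We call a random input \emph{adaptive} if $(a_j,s_j)$ may depend on the whole past, including earlier routing decisions, but is determined before the coin that routes job $j$ is tossed. Fixed inputs are a special case.

\subsubsection{Communication and Resource Allocation Components}
A \emph{protocol} specifies, for every input, the messages and the routing decisions. All parties share random coins. The load balancer knows the arrival times so far, its own decisions, and the senders, times and contents of all past messages. A server observes the progress of its own jobs, so it learns a size only by serving the job. Messages go from servers to the load balancer and arrive instantly. In a \emph{polling} protocol, the time and sender of each message are determined by what the load balancer knows.

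In the lower bounds, messages have arbitrary contents, and each server also knows, at no cost, everything the load balancer knows. Our protocols use much less.

\subsubsection{Metrics for Communication and Performance}
Let $M$ be the total number of messages. The \emph{cost} of a protocol on $\calI(N,F)$ is the supremum of $\E[M]/N$ over that set. We use a strong and a weak measure of performance.

\begin{definition}
A protocol is \emph{$y$-accurate} on $\calI(N,F)$ if, for each input in this set, with probability at least $1-1/N$ we have $|W_i(t)-V(t)|\le y$ for all $i$ and $t$. It is \emph{$y$-efficient} if $\E[\overline W(t)]\le V(t)+y$ for each input in the set and each $t$.
\end{definition}

Accuracy controls the waiting time of every job. Efficiency concerns only the mean total workload. Since $\overline W\le N$, a $y$-accurate protocol is $(y+1)$-efficient.

\subsection{Summary of Main Results}

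Throughout, $\ell=5\log N$.

\paragraph{Two Protocols} Both protocols have a tuning parameter $x$. Under \emph{Reference Polling} (RP-$x$, Definition~\ref{def:rp}), the servers periodically report their queue lengths.

\begin{theorem}\label{thm:rp}
Let $x\ge24\ell$. Under RP-$x$, for every adaptive input, with probability at least $1-1/N$,
\[
|W_i(t)-V(t)|\le128x+\frac{72\ell}{x}V^*(t)\qquad\text{for all $i$ and $t$.}
\]
The job-driven version sends at most $2\ell/x^2$ messages per job. In the clock-driven version each server sends one message every $x^2/\ell$ time units.
\end{theorem}

This theorem needs no bound on the load. Every schedule has maximum response time at least $\sup_tV(t)$. Hence, for $0<\delta\le1$, the choice $x=72\ell/\delta$ gives, with high probability, a maximum response time of at most $1+\delta$ times the offline optimum plus $O(\delta^{-1}\log N)$. It uses $O(\delta^2/\log N)$ messages per job.

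Under \emph{Reference Error Triggering} (RET-$x$, Definition~\ref{def:ret}), only the reference server reports periodically. Its latest report is copied into the job headers, and the other servers speak when they have drifted away from it.

\begin{theorem}\label{thm:ret}
Let $x\ge300\ell$. Under RET-$x$, for every adaptive input with $\sup_tV(t)\le x^2/\ell$, with probability at least $1-1/N$ we have $|W_i(t)-V(t)|\le292x$ for all $i$ and $t$. Moreover,
\[
\E[M]\le\frac{2N}{x^2}\Big(1+\frac{\ell}{K}\Big).
\]
\end{theorem}

\paragraph{Lower Bounds} For identical servers, the restriction on $V$ and both message rates have the right order.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $\mu_i=1$ for all $i$, $y\ge\log N$ and $N\ge\max\{C_0,(Ky)^5\}$. Suppose that a protocol is $y$-efficient on $\calI(N,F)$.
\begin{enumerate}
\item[(i)] Then $F<C_0y^2/\log N$, whatever the cost of the protocol.
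\item[(ii)] If $F\ge C_0y$, its cost is at least $(1+K^{-1}\log N)/(C_0y^2)$.
\item[(iii)] If $F\ge C_0y$ and it is a polling protocol, its cost is at least $\log N/(C_0y^2)$.
\end{enumerate}
\end{theorem}

Together, the three theorems give our main conclusion.

\begin{corollary}[Message Complexity]\label{cor:main}
There is an absolute constant $C$ with the following property. Let $\mu_i=1$ for all $i$, $N\ge(Ky)^5$ and $C\sqrt{F\log N}\le y\le F/C$, where $F>0$. The least cost of a $y$-efficient protocol on $\calI(N,F)$ is
\[
\boxed{\ \Theta\Big(\frac{1+K^{-1}\log N}{y^2}\Big)\ \text{ over all protocols},\qquad\Theta\Big(\frac{\log N}{y^2}\Big)\ \text{ over polling protocols.}\ }
\]
Both orders are attained by protocols that are also $y$-accurate.
\end{corollary}

Randomization is essential, and exact queue lengths do not replace it.

\begin{proposition}\label{prop:fail}
Let $\mu_i=1$ for all $i$, and let $F$ be a positive integer. If $N\ge KF$, no deterministic protocol is $y$-efficient on $\calI(N,F)$ for $y<F/12$. If $K=2$ and $N\ge6F$, Join-the-Shortest-Queue (JSQ), with any tie-breaking rule, is not $y$-efficient for $y<(F-1)/2$.
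\end{proposition}

\paragraph{Asymptotic Optimality} Dividing the bound of Theorem~\ref{thm:rp} by the scale of the pooled workload gives the following statement.

\begin{corollary}\label{cor:limit}
Consider a sequence of systems with adaptive inputs of at most $N_n\to\infty$ jobs and with $K_n\le N_n$ servers. Suppose that $\sup_tV^n(t)/c_n$ is tight. If $x_n/\log N_n\to\infty$ and $x_n/c_n\to0$, then under RP-$x_n$
\[
c_n^{-1}\max_i\sup_t|W^n_i(t)-V^n(t)|\to0\quad\text{in probability.}
\]
\end{corollary}

Thus every server inherits the scaling limit of the pooled server, Brownian or not. For example, take the diffusion model of \citet[Section~7]{mk} with bounded job sizes and an arrival rate that never exceeds capacity by more than $O(\sqrt n)$. In our time units $c_n=\sqrt n$, and with probability tending to one there are $O(n)$ jobs. Any budget of $\omega(\log n)$ messages then suffices. Their result for general size distributions uses $\omega(\sqrt n)$ messages, although it also covers overload. Corollary~\ref{cor:limit} equalizes the actual workloads of servers with unequal speeds as well. Their Remark~7.9 asks for such a policy, and RP-$x$ is one outside overload.

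\paragraph{Routing Constraints} In the general model, job $j$ arrives with a \emph{plan} $q_j$. This is a probability distribution on at most $N$ nonzero vectors $\xi\in[0,1]^K$, each with $\sum_i\xi_i\le1$. Choosing $\xi$ puts a task of duration $s_j\xi_i$ in queue $i$. This covers data locality, job-dependent speeds and jobs that need several servers. Let $m_j$ be the mean of $q_j$. Let $V_i(t)$ be the workload of server $i$ in the fractional system in which each job $j$ contributes exactly $s_jm_j$.

\begin{theorem}\label{thm:plans}
Let $x\ge28\ell$. There is a protocol in which each server reports, every $x^2/\ell$ time units, the durations of its newly completed tasks, and which has the following property. For every fixed sequence $(a_j,s_j,q_j)$ of at most $N$ jobs with $\max_i\sup_tV_i(t)\le x^2/(2\ell)$, with probability at least $1-1/N$ we have $|W_i(t)-V_i(t)|\le14x$ for all $i$ and $t$.
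\end{theorem}

\paragraph{Design Recommendations and Scope} With a bounded number of servers and no model, periodic polling is already of optimal order. With many servers it pays to let them initiate messages. Our constants are large and have not been optimized, so these are statements about orders of growth. Errors are measured in units of the longest possible service time. We do not determine the least cost when $y>F/C$.

\section{Related Work}\label{sec:related}

\paragraph{Sparse Communication} The closest work is \citet{mk}. We take from it the pooled benchmark and the idea that a server can monitor its own error and report only when that error is large. RET-$x$ replaces their mean-based emulation by a live peer. Table~\ref{tab} compares the results. Routing with less than one message per job was studied earlier by \citet{boor2019}, and \citet{boor2020} use silence as a signal. \citet{luo2025} prove heavy-traffic optimality for heterogeneous servers under periodic queue length updates, with i.i.d.\ arrivals and services. The performance guarantees in all these papers assume a stochastic model. So do the lower bounds of \citet{gamarnik2020}, which concern symmetric policies with little memory. Our lower bounds are worst-case and put no limit on memory.

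\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Architecture & Job sizes & Kept within $y$ & Message rate\\
\hline
DT \citep[Thm.~2.3]{mk} & arbitrary & queue estimates & $O(1/y)$\\
ET with MSR (ibid., Thm.~2.4) & exponential & queue estimates & $O(1/y^2)$\\
\hline
RP (Theorem~\ref{thm:rp}) & bounded & waiting times & $O(\log N/y^2)$\\
RET (Theorem~\ref{thm:ret}) & bounded & waiting times & $O((1+\frac{\log N}{K})/y^2)$\\
\hline
\end{tabular}
\caption{Rates are per job, except in the second row, where the rate is per server and mean service time. The last two rows hold with high probability for $y\ge C(\sqrt{F\log N}+\log N)$.}\label{tab}
\end{table}

\paragraph{Stale Information} Acting too strongly on old load reports causes herding \citep{mitzenmacher2000}. For balls with i.i.d.\ weights thrown into $K$ bins in batches of $KT$, \citet{los2023} show that a small bias toward lighter bins gives a gap of order $\sqrt{T\log K}$, for $T$ between order $\log K$ and $K^2$. They also prove a matching lower bound for rules that are fixed within each batch. Our choice of bias follows the same balance between noise and overshoot. Here, however, the weights are adversarial, the queues drain, loads are never observed, and the lower bounds must cover protocols in which servers choose when to speak.

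\paragraph{Worst-Case Scheduling} With known sizes or a central queue, FIFO list scheduling is constant-competitive for maximum response time on identical machines \citep{bender1998}. With extra speed, random dispatch without feedback is competitive for total response time \citep{chekuri2004}. We assume hidden sizes, immediate dispatch and no extra speed. We know of no earlier bounds on the communication needed in this setting.

\paragraph{Methodology} The passage from balanced queues to pooling in Lemma~\ref{lem:pool}(a) is a pathwise form of the argument of \citet{atar2019} and \citet{mk}. The lower bound uses the rectangle property of communication protocols \citep{kn1997} together with a change of measure. The rule in Section~\ref{sec:plans} adapts the self-balancing walk of \citet{alweiss2021}, which sees each vector and the current discrepancy. In our version the lengths are hidden and the discrepancy is learned late.

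\section{The Resource Allocation Component}\label{sec:routing}

\subsection{Reference Routing}
Both protocols use the same routing rule. Fix $x\ge24\ell$ and set
\[
b=\ell/x,\qquad T=x^2/\ell,\qquad B=\lfloor\mu T\rfloor .
\]
Then $b\le1/24$, $bT=x$ and $B\ge KT/2$.

\begin{definition}[Reference routing]
The load balancer stores a sign $u_i\in\{-1,0,1\}$ for each server, initially $0$. Server $1$ is the reference, and $u_1=0$ always. Using a fresh coin, each job is sent to server $i$ with probability
\[
\frac{\mu_i(1+bu_i)}{\sum_k\mu_k(1+bu_k)}.
\]
\end{definition}

Let $u_i(j)$ be the sign in force when job $j$ is routed, and put $w_j=s_j/\sum_k\mu_k(1+bu_k(j))$. Define
\[
U(j)=\sum_{k\le j}\frac{s_k}{\mu},\qquad G(j)=\sum_{k\le j}w_k,\qquad L_i(j)=\sum_{k\le j}\frac{s_k}{\mu_i}\mathbf 1_{\{I_k=i\}},\qquad D_i=L_i-L_1 .
\]
Note that $G(k,j]\le2U(k,j]$ and $|D_i(j-1,j]|\le1$. Let $\E_j$ denote expectation given everything that precedes the coin of job $j$, including $s_j$. For $i\ne1$,
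\begin{equation}\label{eq:moments}
\E_j\big[D_i(j-1,j]\big]=bu_i(j)w_j,\qquad \E_j\big[D_i(j-1,j]^2\big]\le\E_j\big|D_i(j-1,j]\big|\le3w_j .
\end{equation}
In particular, $Y_i(j)=D_i(j)-b\sum_{k\le j}u_i(k)w_k$ is a martingale.

\begin{observation}
The correction and the variance bound in \eqref{eq:moments} are proportional to the same unknown number $w_j$. A job that can add much noise also carries a large correction. The other servers enter only through $w_j$, so the $K-1$ differences can be controlled separately.
\end{observation}

\subsection{Three Lemmas}

\begin{lemma}\label{lem:conc}
For every adaptive input and every non-anticipating choice of signs, the following event $\calE$ has probability at least $1-N^{-2}$. For all job indices $0\le k<j$:
\begin{enumerate}
\item[(a)] $|Y_i(k,j]|\le\frac b2G(k,j]+6x$ for every $i\ne1$;
\item[(b)] if $U(k,j]\ge3\ell$, every server receives a job with index in $(k,j]$.
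\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$ and $k$, and let $\theta=\pm b/6$. By \eqref{eq:moments} and the inequality $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp(\theta Y_i(k,j]-3\theta^2G(k,j])$, $j\ge k$, is a nonnegative supermartingale started at $1$. It reaches $e^\ell$ with probability at most $e^{-\ell}$. If it does so for neither sign of $\theta$, then (a) holds for this $i$ and $k$.

Job $j$ goes to server $i$ with conditional probability at least $1/(3\mu)\ge U(j-1,j]/3$. Hence $e^{U(k,j]/3}\mathbf 1\{\text{no job in }(k,j]\text{ goes to }i\}$ is also a supermartingale, and it reaches $e^\ell$ if (b) fails. A union bound gives $\PP(\calE^c)\le3KNe^{-\ell}\le N^{-2}$.
\end{proof}

Say that a sequence $X$ \emph{follows} $D_i$ if $X(0)=0$ and each $X(j)$ lies between $0$ and $X(j-1)+D_i(j-1,j]$. Clearly $D_i$ follows itself.

\begin{lemma}\label{lem:steer}
Let $X$ follow $D_i$, where $i\ne1$, and let $z\ge0$. On $\calE$ the following hold.
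\begin{enumerate}
\item[(a)] If $k\le j$ and $X(k)\le z$, then $X(j)\le z+3bU(k,j]+6x$.
\item[(b)] If $u_i(k+1)=-1$ for every $k<j$ with $X(k)>z$, then $X(j)\le z+6x+1$.
\end{enumerate}
The same statements hold with $X$ and $u_i$ replaced by $-X$ and $-u_i$.
\end{lemma}

\begin{proof}
We may assume $X(j)>z$. Let $g$ be the last index before $j$ with $X(g)\le z$. Since $X$ is positive on $(g,j]$, we have $X(j)\le z+D_i(g,j]$. In case (a), $g\ge k$ and
\[
D_i(g,j]\le\tfrac{3b}2G(g,j]+6x\le3bU(k,j]+6x .
\]
In case (b), the jobs in $(g+1,j]$ are routed with $u_i=-1$. Therefore
\[
D_i(g,j]\le1-bG(g+1,j]+\tfrac b2G(g+1,j]+6x\le1+6x .
\]
The argument for $-X$ is symmetric.
\end{proof}

Recall the formula for the workload of a single queue. If $j\ge1$ jobs have been routed by time $t$, then
\begin{equation}\label{eq:reich}
V(t)=\max_{k\le j}\big(U(k-1,j]-(t-a_k)\big)^+,\qquad W_i(t)=\max_{k\le j}\big(L_i(k-1,j]-(t-a_k)\big)^+ .
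\end{equation}
In particular, if $V\le F$ just after job $j$ is routed, then
\begin{equation}\label{eq:burst}
U(k-1,j]\le F+a_j-a_k,\qquad1\le k\le j .
\end{equation}

\begin{lemma}\label{lem:pool}
Each of the following implies that $|W_i-V|\le4d$ for all $i$ up to a given moment:
\begin{enumerate}
\item[(a)] $|W_i-W_1|\le d$ for all $i$ up to that moment;
\item[(b)] $|D_i(k)|\le d$ for all $i$ and all jobs $k$ routed up to that moment.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $|W_i-\overline W|\le2d$. The function $\overline W-V$ is nonnegative, continuous and initially zero. It can increase only while some server is idle, and at such times $\overline W\le2d$. Hence $0\le\overline W-V\le2d$.

(b) Since $U=\sum_i(\mu_i/\mu)L_i$, we have $|L_i-U|\le2d$. Now compare the two formulas in \eqref{eq:reich}.
\end{proof}

\section{The Communication Component}\label{sec:comm}

By Lemma~\ref{lem:steer}(b), the sign $u_i$ needs to be correct only when server $i$ is far from the reference. By Lemma~\ref{lem:steer}(a), information that is of order $T$ old is good enough for that. We give two ways to supply it.

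\subsection{Reference Polling}
The load balancer knows which jobs it sent to each server. Under FIFO, a queue length therefore identifies the oldest job in the queue. We compare these oldest jobs rather than the queue lengths.

\begin{definition}[RP-$x$]\label{def:rp}
Reference routing is used. Polls occur after every $B$ jobs (the job-driven version) or at times $T,2T,\dots$ (the clock-driven version). At a poll every server sends its queue length. Let $h_i$ be the smallest index of a job at server $i$, with $h_i=\infty$ if it is empty. The load balancer sets $u_i=1$ if $h_i>h_1$, $u_i=-1$ if $h_i<h_1$, and $u_i=0$ otherwise.
\end{definition}

The clock-driven version uses exactly the rate-triggered messages of \citet{mk}. It sends nothing to the servers except jobs.

\subsection{Reference Error Triggering}
Call the multiples of $B$ \emph{checkpoints}, and let $\kappa(j)$ be the largest checkpoint smaller than $j$. A server $i$ that knows the indices of its jobs and has completed job $j$ knows $L_i(k)$ for every $k\le j$.

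\begin{definition}[RET-$x$]\label{def:ret}
Reference routing is used. Each job carries its index and the latest report of server $1$, which is initially $(0,0)$.
\begin{itemize}
\item When server $1$ completes job $j$, it sends the report $(\kappa(j),L_1(\kappa(j)))$ if $\kappa(j)$ exceeds the checkpoint of its previous report.
\item When server $i\ne1$ completes a job carrying $(k,L_1(k))$, it computes $z=D_i(k)$. It sets $u_i=-1$ if $z\ge36x$, and $u_i=1$ if $z\le-36x$. If $|z|<36x$ and $u_iz\ge0$, it sets $u_i=0$. Otherwise it keeps $u_i$. It sends $u_i$ to the load balancer only when the value changes.
\end{itemize}
\end{definition}

Call the checkpoint most recently used by server $i\ne1$ its \emph{position} $\pi_i$, initially $0$. Positions never decrease. At all times,
\begin{equation}\label{eq:invariant}
D_i(\pi_i)\ge36x\ \Rightarrow\ u_i=-1,\qquad\qquad u_i=1\ \Rightarrow\ D_i(\pi_i)<0,
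\end{equation}
and the same holds with all signs reversed.

\section{Connecting Communication to Performance}\label{sec:upper}

Both proofs are inductions over the jobs. While the servers are balanced, jobs finish soon and feedback is fresh. Fresh feedback in turn keeps the servers balanced.

\subsection{Reference Polling}

\begin{proof}[Proof of Theorem~\ref{thm:rp}]
The job-driven version sends $K$ messages per $B$ jobs, and $K/B\le2/T=2\ell/x^2$.

For the error bound, work on $\calE$. Fix a moment, let $F$ be the value of $V^*$ at that moment, and let $J$ be the number of jobs routed up to it. Put $d=18bF+32x$. For $0\le j<J$, let $X_i(j)$ be the value of $W_i-W_1$ just before job $j+1$ is routed. Between arrivals $W_i-W_1$ moves monotonically toward zero, so $X_i$ follows $D_i$. We prove by induction that
\begin{equation}\label{eq:rpind}
|X_i(j)|\le d-1\qquad\text{for all $i$ and $0\le j<J$.}
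\end{equation}
One job changes $W_i-W_1$ by at most $1$. Thus \eqref{eq:rpind} gives $|W_i-W_1|\le d$ up to the chosen moment, and Lemma~\ref{lem:pool}(a) gives the required bound $4d=128x+72bF$.

The case $j=0$ is trivial. Suppose \eqref{eq:rpind} holds for all indices below $j$. By the same reasoning, every workload is at most $F+4d$ until job $j+1$ is routed. Fix $i\ne1$ and $k<j$ with $u_i(k+1)\ne-1$. Consider the last poll before job $k+1$ is routed, counting the empty initial state as a poll. Say it occurs at time $t$, after $m\le k$ jobs have been routed. At that poll $h_i\ge h_1$. We claim that there is an index $h\le m$ with
\begin{equation}\label{eq:witness}
X_i(h)\le0\qquad\text{and}\qquad U(h,m]\le2F+4d .
\end{equation}

If both servers are empty at the poll, take $h=m$. Otherwise take $h=h_1<h_i$. At time $t$, job $h$ is unfinished at server $1$, while server $i$ has finished all its jobs with index at most $h$. So just after job $h$ was routed we had
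\[
W_i\le t-a_h<W_1\le F+4d .
\]
This gives $X_i(h)\le0$. Together with \eqref{eq:burst} and $a_m\le t$, it also gives the second part of \eqref{eq:witness}.

In both versions of the protocol $U(m,k]\le F+T$. In the job-driven version this holds because $k-m\le B$, and in the clock-driven version it follows from \eqref{eq:burst}. By Lemma~\ref{lem:steer}(a),
\[
X_i(k)\le z:=3b(3F+4d+T)+6x=9bF+12bd+9x .
\]
Hence $u_i(k+1)=-1$ whenever $k<j$ and $X_i(k)>z$. Lemma~\ref{lem:steer}(b) and $12b\le1/2$ now give
\[
X_i(j)\le9bF+d/2+15x+1\le d-1 .
\]
The bound on $-X_i(j)$ is symmetric, which completes the induction.
\end{proof}

\subsection{Reference Error Triggering}

\begin{proof}[Proof of Theorem~\ref{thm:ret}]
Here $V\le T$ and $T\ge300x$. Steps 1 and 2 are pathwise arguments on $\calE$.

\emph{Step 1: Accuracy.} We show by induction that $|D_i(j)|\le73x$ for all $i$ and $j$. The bound $292x$ then follows from Lemma~\ref{lem:pool}(b). Suppose the claim holds for all indices below $j$. By the same lemma, every workload is at most $T+292x\le2T$ until job $j$ is routed. So each earlier job leaves within $2T$ of its arrival.

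Put $H=3T+3\ell+1$, so that $2(H+1)\le7T$. We use the following fact.
\begin{quote}
$(*)$ If $g<k<j$ and $U(g,k]\ge H$, then every server completes a job from $(g,k]$ before job $k+1$ is routed.
\end{quote}
To see this, let $g'$ be the first index with $U(g,g']\ge3\ell$. By Lemma~\ref{lem:conc}(b), the server receives a job $h\in(g,g']$. Then $U(h,k]\ge3T$, so $a_k-a_h\ge2T$ by \eqref{eq:burst}. Hence job $h$ has left by time $a_k$.

Next we show that, for every $k<j$ and $i\ne1$,
\begin{equation}\label{eq:lag}
U(\pi_i,k]\le8T\qquad\text{when job $k+1$ is routed.}
\end{equation}
This is trivial if $U(k)\le8T$. Otherwise let $g_2$ be the largest index with $U(g_2,k]\ge H$, and let $g_1$ be the largest index with $U(g_1,g_2]\ge H$. Both exist, and $U(g_1,k]\le2(H+1)\le7T$. By $(*)$ applied to server $1$, every job after $g_2$ carries a checkpoint larger than $g_1-B$. By $(*)$ applied to server $i$, that server completes such a job before job $k+1$ is routed. Thus $\pi_i>g_1-B$, and \eqref{eq:lag} follows from $B/\mu\le T$.

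If $k<j$ and $u_i(k+1)\ne-1$, then $D_i(\pi_i)<36x$ by \eqref{eq:invariant}. Lemma~\ref{lem:steer}(a) and \eqref{eq:lag} give $D_i(k)\le36x+24x+6x=66x$. Lemma~\ref{lem:steer}(b) then gives $D_i(j)\le72x+1\le73x$. The other direction is symmetric. This completes the induction, and shows that \eqref{eq:lag} holds for every job.

\emph{Step 2: Charging messages to the martingale.} Fix $i\ne1$. Call a change of $u_i$ to a nonzero value an \emph{activation}. The number of messages from server $i$ is at most twice its number of activations. Using the same checkpoint twice does not change the sign. So the activations occur at positions $k_1<k_2<\cdots$, and we set $k_0=0$.

Suppose activation $r$ sets $u_i=-1$, so that $D_i(k_r)\ge36x$. Then $D_i\le0$ at some index in $[k_{r-1},k_r)$. Indeed, if $r=1$ or the previous activation set $u_i=1$, the index $k_{r-1}$ qualifies. Otherwise the sign was reset to $0$ in between, at a position where $D_i\le0$. Let $g$ be the last such index, so that $D_i>0$ on $(g,k_r]$.

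If $g\le k<k_r$ and $u_i(k+1)=1$, then at that moment $\pi_i\le k$ and $D_i(\pi_i)<0$. Hence $\pi_i\le g$, and $U(g,k]\le8T$ by \eqref{eq:lag}. The upward drift over $(g,k_r]$ is therefore at most $2b(8T+1)\le18x$. It follows that $Y_i(g,k_r]\ge18x$.

Activations to $1$ are symmetric. So the activations correspond to disjoint intervals, over each of which $Y_i$ changes by at least $18x$ in absolute value.

\emph{Step 3: Counting.} Let $\tau_0=0$, and let $\tau_{m+1}$ be the first $j>\tau_m$ with $|Y_i(\tau_m,j]|\ge9x$. Each interval from Step 2 contains one of these stopping times. Martingale increments are orthogonal, and by \eqref{eq:moments} their second moments sum to at most $6N/\mu$. So the expected number of finite $\tau_m$ with $m\ge1$ is at most $6N/(81\mu x^2)$. Since $\mu\ge K$, the messages sent on $\calE$ by servers $2,\dots,K$ contribute at most $N/x^2$ to $\E[M]$.

Server $1$ sends at most $N/B\le2N\ell/(Kx^2)$ messages. Each departure triggers at most one message, so $\calE^c$ contributes at most $1/N$. This is at most $N/x^2$ when $x\le N$. When $x>N$ we have $B>N$, and no message is ever sent. Adding the three contributions proves the theorem.
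\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The assumptions give $F\le y^2/(C^2\log N)$ and $y\ge C^3\log N$. Take $x=y/300$. For large $C$ we have $x\ge300\ell$ and $F\le x^2/\ell$. By Theorems~\ref{thm:rp} and~\ref{thm:ret}, job-driven RP-$x$ and RET-$x$ are $(y-1)$-accurate, hence $y$-efficient, and have the stated costs. Theorem~\ref{thm:lower} gives the lower bounds.
\end{proof}

\section{The Limits of Sparse Communication}\label{sec:lower}

In this section all speeds equal $1$.

\subsection{Overview}
We use an input that comes in phases. The pooled server empties at the end of each phase but never idles. Any idle time in the real system is then a permanent addition to its workload. An efficient protocol must therefore make idling in a typical phase polynomially unlikely in $N$.

Now suppose a phase is usually silent, under each of two slightly different size distributions. Give one server jobs from the lighter distribution, and give the others jobs from the heavier one. Every server sees a history on which it would have kept silent, so nobody speaks, and the first server runs dry. A change of measure shows that this happens too often.

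\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\Lambda=\log N$, $v=10^4y$, and
\[
n_1=\lceil2\cdot10^5v^2\rceil,\qquad n_2=\lceil2\cdot10^5v^2/\Lambda\rceil,\qquad\gamma=64v/n_2 .
\]
Since $v\ge\Lambda$, we have $n_1\ge n_2\ge256v$ and $\gamma\le1/4$. We treat four cases. Each has a parameter $n$ and a \emph{silence event}, defined for a given phase and a given server $i$. Silence refers to the period from the start of the phase until its last job is routed.
\begin{center}
\begin{tabular}{|c|l|c|l|}
\hline
Case & Hypothesis & $n$ & Silence event\\
\hline
A & $F\ge C_0y$ and $K\ge\Lambda$ & $n_1$ & server $i$ sends nothing\\
B & $F\ge C_0y$ & $n_2$ & no server sends anything\\
C & $F\ge C_0y$, polling protocol & $n_2$ & server $i$ sends nothing\\
D & $F\ge C_0y^2/\Lambda$ & $n_2$ & the sure event\\
\hline
\end{tabular}
\end{center}
Since $y\ge\Lambda$, we have $F\ge C_0y$ in all four cases. Throughout, $C_0$, and hence $N$, is taken sufficiently large.

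\paragraph{Step 1: The input.} There are $R=\lfloor N/(Kn)\rfloor$ phases of $Kn$ jobs each. Since $Kn=O((Ky)^2)=O(N^{2/5})$,
\begin{equation}\label{eq:R}
R\ge\frac{N}{2Kn},\qquad\frac yR=O(N^{-2/5}).
\end{equation}
Within a phase the sizes are i.i.d., equal to $1$ with probability $\theta$ and to $1/2$ otherwise. In Cases A, C and D, $\theta=1/2$. In Case B, an independent fair coin for each phase chooses $\theta\in\{1/2,1/2-\gamma\}$. The $k$th job of a phase arrives $(3k/(4K)-F/2)^+$ time units after the phase starts. The first phase starts at time $0$. Each later phase starts when the pooled server finishes the previous one. In Case D we have $F\ge2n$, so all jobs of a phase arrive together.

Let $S_k$ be the total size of the first $k$ jobs of a phase, divided by $K$. Let $\calG$ be the event that $|S_k-3k/(4K)|\le F/4$ for every $k$ in every phase. Given $\theta$, the mean of $S_k$ is within $32v\le F/8$ of $3k/(4K)$. In every case $n/K=O(y^2/\Lambda)$. Hoeffding's inequality gives
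\[
\PP(\calG^c)\le2N\exp\big(-KF^2/(8n)\big)\le1/N .
\]
On $\calG$, $S_{k-1}$ is at least the arrival offset of job $k$, and $S_k$ exceeds that offset by at most $F$. So on $\calG$ the input belongs to $\calI(N,F)$, and the pooled server does not idle before the last phase ends.

\paragraph{Step 2: A typical phase and server.} Let $W_i^r$ be the workload of server $i$ at the start of phase $r$, before its first arrival. Let $W_i^{R+1}$ be its workload when the pooled server finishes phase $R$. These times are determined by the input, and $V=0$ at each of them. Since $\overline W-V$ is continuous, efficiency gives
\begin{equation}\label{eq:eff}
\E\Big[\sum_iW_i^r;\calG\Big]\le Ky,\qquad1\le r\le R+1 .
\end{equation}
Let $L_i^r$ be the work sent to server $i$ in phase $r$, and put
\[
U^r=\frac1K\sum_iL_i^r,\qquad Z_i^r=W_i^r+L_i^r-U^r .
\]
On $\calG$, phase $r$ lasts $U^r$ time units. So $W_i^{r+1}$ equals $Z_i^r$ plus the idle time of server $i$ in that phase. Hence $(Z_i^r)^+\le W_i^{r+1}$, and $(Z_i^r)^-$ is at most that idle time. The idle times of all servers over all phases sum to $\sum_iW_i^{R+1}$. By \eqref{eq:eff}, the averages over the $RK$ pairs $(r,i)$ of
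\[
\E[W_i^r+(Z_i^r)^+;\calG]\qquad\text{and}\qquad\E[(Z_i^r)^-;\calG]
\]
are at most $2y$ and $y/R$, respectively.

Let $\calS_i^r$ be the silence event. Suppose, for a contradiction, that
\begin{equation}\label{eq:quiet}
\frac1{RK}\sum_{r,i}\PP(\calG\setminus\calS_i^r)\le10^{-3}.
\end{equation}
By Markov's inequality, some pair $(r,i)$ satisfies all three bounds with an extra factor $4$. Fix this pair, write $Z=Z_i^r$, and let
\[
\calA=\calS_i^r\cap\{W_i^r+|Z|\le v\}.
\]
Markov's inequality and \eqref{eq:R} give
\begin{equation}\label{eq:typical}
\PP(\calA^c)\le\frac1N+0.004+\frac{12y}v\le0.01,\qquad\PP(Z\le-1)\le\frac1N+\frac{4y}R\le N^{-1/3}.
\end{equation}
Let $\nu$ be the number of jobs of phase $r$ sent to server $i$. On $\calA$ we have $|L_i^r-U^r|\le v\le n/4$. Since $n/2\le U^r\le n$,
\begin{equation}\label{eq:nu}
n/4\le\nu\le3n\qquad\text{on }\calA .
\end{equation}

Let $\calH$ consist of the protocol's coins and all earlier phases. We generate phase $r$ as follows. Given $\theta$, each server $k$ has an independent \emph{stack} $\sigma_k=(\sigma_k(1),\sigma_k(2),\dots)$ of i.i.d.\ sizes, and the $m$th job of the phase routed to $k$ has size $\sigma_k(m)$. A routing decision cannot depend on the size of the job being routed. This construction therefore leaves the joint law of the input and the coins unchanged. Given $\calH$, the arrival times in the phase are fixed.

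\paragraph{Step 3: Contradiction in Case A.} Condition on $\calH$ and on all stacks except $\sigma_i$. While server $i$ is silent, nothing that the others see depends on $\sigma_i$. So all values of $\sigma_i$ for which $\calS_i^r$ holds lead to the same routing, with the same number $\nu_0$ of jobs sent to server $i$. For these values,
\[
Z=\text{constant}+\tfrac12\big(1-\tfrac1K\big)\,\#\{m\le\nu_0:\sigma_i(m)=1\}.
\]
The count is binomial with parameters $\nu_0$ and $1/2$. The event $\calA$ requires $\nu_0\ge n/4$, and it confines the count to at most $8v+1\le9v$ values. Each value has probability at most $\nu_0^{-1/2}$. Hence $\PP(\calA)\le18v/\sqrt{n_1}<1/2$, which contradicts \eqref{eq:typical}.

\paragraph{Step 4: Contradiction in Cases B, C and D.} Couple stacks $\sigma_k$ with parameter $1/2$ and stacks $\sigma'_k$ with parameter $1/2-\gamma$, independently over servers and entries, so that $\sigma'_k(m)\le\sigma_k(m)$. The two entries differ with probability $\gamma$. Consider three runs of the phase with the same $\calH$. The \emph{heavy} run uses $\sigma$. The \emph{light} run uses $\sigma'$. The \emph{hybrid} run uses $\sigma'_i$ at server $i$ and $\sigma_k$ at every other server $k$.

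We claim that, with probability at least $0.96$, the event $\calA$ holds in the heavy run and the hybrid run routes every job as the heavy run does.
\begin{itemize}
\item In Case D, all jobs are routed before any of them receives service. So the routing does not depend on the stacks, and \eqref{eq:typical} gives the claim.
\item In Case C, the information of the load balancer does not depend on the stack of server $i$ until that server is polled. If it is not polled in the heavy run, it is not polled in the hybrid run, and the routing is the same.
\item In Case B, \eqref{eq:typical} gives $\PP(\calA\mid\theta)\ge0.98$ for both values of $\theta$. So with probability at least $0.96$, $\calA$ holds in both the heavy and the light run. Both runs are then completely silent, and they have the same routing. In the hybrid run, up to the first message, server $i$ sees what it sees in the light run, and every other party sees what it sees in the heavy run. Hence there is no first message, and the routing is again the same.
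\end{itemize}

Let $\Gamma$ count the indices $m\le\lceil n/4\rceil$ with $\sigma'_i(m)\ne\sigma_i(m)$. It is binomial with mean at least $16v$. By Chebyshev's inequality, $\PP(\Gamma\ge8v)\ge0.99$. On the event of the claim, \eqref{eq:nu} shows that the hybrid run has $\nu\le3n$ and
\[
Z\le v-\tfrac12\big(1-\tfrac1K\big)\Gamma\le v-\Gamma/4 .
\]
So the event $\{Z\le-1,\ \nu\le3n\}$ has probability at least $0.95$ in the hybrid run.

This event depends on the stack of server $i$ only through its first $3n$ entries. On those entries, the likelihood ratio of the hybrid law to the heavy law has second moment
\[
(1+4\gamma^2)^{3n}\le\exp(12n\gamma^2)=\exp(49152\,v^2/n_2)\le N^{1/4}
\]
under the heavy law. By the Cauchy--Schwarz inequality, the event has probability at least $0.95^2N^{-1/4}$ in the heavy run. Since $\PP(\theta=1/2)\ge1/2$, we get $\PP(Z\le-1)\ge0.4N^{-1/4}$. For large $N$ this contradicts \eqref{eq:typical}.

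\paragraph{Step 5: Conclusion.} We have shown that \eqref{eq:quiet} fails in each case. In Case D its left side is zero. So Case D cannot occur, which proves (i).

The cost of the protocol is at least $\E[M;\calG]/N$. In Cases A and C, the failure of \eqref{eq:quiet} gives $\E[M;\calG]\ge10^{-3}RK$. In Case B it gives $\E[M;\calG]\ge10^{-3}R$. By \eqref{eq:R}, the cost is at least
\[
\frac1{2000n_1}\ \text{ in Case A},\qquad\frac1{2000Kn_2}\ \text{ in Case B},\qquad\frac1{2000n_2}\ \text{ in Case C}.
\]
Case C proves (iii). Part (ii) follows from Case A if $K\ge\Lambda$, and from Case B otherwise.\qed

\subsection{Deterministic Protocols and JSQ}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let $KF$ jobs arrive at time $0$. A deterministic protocol routes them in a way that does not depend on their sizes. Take the $\lfloor K/2\rfloor$ servers that receive the fewest jobs, and let $\alpha\le F$ be their average number of jobs. Give their jobs size $1/2$, and give all other jobs size $1$. The pooled server empties at a time $t$ with $F-\alpha/4\le t\le F$. By then the chosen servers have idled for a total of at least $\lfloor K/2\rfloor(t-\alpha/2)\ge KF/12$. Hence $\overline W(t)\ge F/12$, while $V(t)=0$.

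For JSQ, put $n=2F-1$. At time $0$ release one job of size $1$, followed by $2n-1$ jobs of size $1/(4n)$. Each server receives $n$ jobs. At time $1/2$ one server still holds $n$ jobs, and the other is empty. Now release $n$ jobs of size $1$. JSQ sends all of them to the empty server. The pooled workload never exceeds $F$, and it is zero at time $F+1/2$. At that time $\overline W\ge(n-F)/2=(F-1)/2$.
\end{proof}

\section{Resource Allocation under Routing Constraints}\label{sec:plans}

\subsection{Overview}
When jobs have different plans, no single server can serve as a reference. We instead tilt each plan against an old value of the whole error vector. Let $\xi_j$ be the allocation chosen for job $j$, let $\Sigma_j$ be the covariance matrix of $q_j$, and put
\[
\Delta(j)=\sum_{k\le j}s_k(\xi_k-m_k).
\]
As before $T=x^2/\ell$. \emph{Period} $e\ge1$ consists of the jobs that arrive in $[(e-1)T,eT)$. Let $\Delta_e$ be the value of $\Delta$ at the end of period $e$, with $\Delta_0=\Delta_{-1}=0$. Servers report at the multiples of $T$. Set $\eta=1/(5T)$.

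\begin{definition}[The delayed balancing rule]
For job $j$ in period $e$, choose $\xi$ with probability
\[
p_j(\xi)=q_j(\xi)\big(1-\eta\ip{\xi-m_j}{\Delta_{e-2}}\big).
\]
If $\Delta_{e-2}$ cannot yet be computed from the reports, or some $p_j(\xi)$ is negative, use $q_j$ instead.
\end{definition}

The numbers $p_j(\xi)$ sum to one, and under $p_j$ the mean of $\xi-m_j$ is $-\eta\Sigma_j\Delta_{e-2}$. The error thus obeys a delayed linear recursion whose matrices need not commute. The next lemma controls the adjoint of that recursion.

\subsection{Proofs}

\begin{lemma}\label{lem:energy}
Let $A_1,\dots,A_E$ be symmetric matrices with $0\preceq A_e\preceq\frac13I$, and let $|z|\le1$. Set $z_E=z_{E-1}=z$, and $z_{e-2}=z_{e-1}-A_ez_e$ for $e=E,\dots,1$. Then $|z_e|\le1$ for all $e$, and $\sum_{e=1}^E\ip{z_e}{A_ez_e}\le1$.
\end{lemma}

\begin{proof}
Put $g_e=A_ez_e$, $g_{E+1}=0$ and $\alpha_e=\ip{z_e}{g_e}$. Then $|g_e|^2\le\alpha_e/3$. Since $z_{e-1}=z_e-g_{e+1}$,
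\[
|z_{e-2}|^2-|z_{e-1}|^2=-2\alpha_e+2\ip{g_{e+1}}{g_e}+|g_e|^2\le-2\alpha_e+|g_{e+1}|^2+2|g_e|^2 .
\]
Summing over $e=f,\dots,E$ gives $|z_{f-2}|^2+\sum_{e=f}^E\alpha_e\le1$ for every $1\le f\le E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plans}]
Call the coordinate vectors and the vectors in the supports of the plans \emph{test vectors}. There are at most $2N^2$ of them, and each has norm at most $1$. Let $\tau$ be the first $j$ such that $|\ip{z}{\Delta(j)}|>7x$ for some test vector $z$. Until job $\tau$ is routed, the workload formula \eqref{eq:reich} gives $|W_i-V_i|\le14x$. It therefore suffices to prove that $\PP(\tau<\infty)\le1/N$.

Let $k\le\tau$ be a job of period $e$. Before it is routed, all workloads are at most $T/2+14x\le T$. So the jobs of periods up to $e-2$ have been completed and reported by time $(e-1)T$, and $\Delta_{e-2}$ is known. Also $\eta|\ip{\xi-m_k}{\Delta_{e-2}}|\le14x\eta\le1$ on the support of $q_k$. Hence job $k$ is routed according to $p_k$, and $p_k\le2q_k$. It follows that
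\[
\zeta_k=\mathbf 1_{\{k\le\tau\}}\,s_k\big(\xi_k-m_k+\eta\Sigma_k\Delta_{e-2}\big)
\]
is a martingale difference sequence.

Fix a test vector $z$ and a job $j$, in period $E$. Discard all later jobs, so that $\Delta_E=\Delta(j)$. Write $k\in e$ if job $k$ belongs to period $e$, and let $A_e=\eta\sum_{k\in e}s_k\Sigma_k$. Because $\sum_i\xi_i\le1$, the Cauchy--Schwarz inequality gives $\xi\xi^{\mathsf T}\preceq\operatorname{diag}(\xi)$. Hence $\Sigma_k\preceq\operatorname{diag}(m_k)$. By \eqref{eq:burst}, applied to each fractional queue, every coordinate of $\sum_{k\in e}s_km_k$ is at most $3T/2$. Therefore $0\preceq A_e\preceq\frac13I$.

Let $z_e$ be as in Lemma~\ref{lem:energy}. These vectors are deterministic, because the input is fixed. On $\{\tau\ge j\}$ we have
\[
\Delta_e-\Delta_{e-1}+A_e\Delta_{e-2}=\sum_{k\in e}\zeta_k,\qquad1\le e\le E .
\]
Take the inner product with $z_e$ and sum over $e$. The coefficients of $\Delta_1,\dots,\Delta_{E-1}$ vanish, which leaves
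\[
\ip{z}{\Delta(j)}=\Phi:=\sum_{e=1}^E\sum_{k\in e}\ip{z_e}{\zeta_k}\qquad\text{on }\{\tau\ge j\}.
\]

The term $\ip{z_e}{\zeta_k}$ is the conditionally centered version of $\mathbf 1_{\{k\le\tau\}}s_k\ip{z_e}{\xi_k-m_k}$. The latter is at most $2$ in absolute value, and its conditional second moment is at most $2s_k\ip{z_e}{\Sigma_kz_e}$. By Lemma~\ref{lem:energy}, these bounds sum to at most $2/\eta=10T$. As in Lemma~\ref{lem:conc}, we obtain $\E[e^{\theta\Phi}]\le e^{10T\theta^2}$ for $|\theta|\le1/2$. Taking $\theta=\pm\ell/(3x)$ gives
\[
\PP(|\Phi|>7x)\le2\exp\big(\tfrac{10}9\ell-\tfrac73\ell\big)\le2e^{-\ell}.
\]
A union bound over $j$ and $z$ yields $\PP(\tau<\infty)\le4N^3e^{-\ell}=4N^{-2}\le1/N$.
\end{proof}

\end{document}
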